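\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\DR}{\Delta\mathcal{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\diag}{diag}

\title{The Two-Stage Transformer Scaling Law:\\
A Counterexample and a Short Proof of a Corrected Statement}
\author{Claude}
\date{Autonomous unpublished manuscript}

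\begin{document}
\maketitle

\begin{abstract}
Scaling laws describe how the error of a language model falls as its training
compute $\sC$ grows. Yang (arXiv:2512.22088) states such a law for transformers
trained on $n$ samples from an arbitrary distribution: the excess risk decays
exponentially until $\sC$ reaches about $n^7$, and like $\sC^{-1/7}$ afterwards.

We show that this theorem cannot be proved at full strength, because it is false.
On an example satisfying its hypotheses, every learning algorithm has worst-case
excess risk $\Omega(\sC^{-2/21})$ in the second stage. We then give a short,
self-contained proof of a corrected theorem with the same threshold and the same
two-sided rates, including the Lambert $W$ factor. It assumes finitely supported,
non-degenerate inputs and a specified width. It trains all parameters at depth
one, and the top block at greater depth. We prove that neither finite support nor
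the restriction to the top block can simply be dropped.
\end{abstract}

\section{Introduction}

The test loss of a transformer language model falls regularly as the model, the
dataset and the training time grow \cite{kaplan,hoffmann}. Deriving this behavior
from the training dynamics is a natural goal for theory. The main theorem of Yang
\cite[Theorems 6.1 and I.7]{yang} proposes the following answer, in terms of the
compute $\sC$, the sample size $n$ and the noise level $\xi$.
\begin{quote}
\textbf{Two-Stage Law} \cite{yang}: Below a threshold
$\sC\approx n^7\log n/\xi^2$, the excess risk behaves like
$\exp(-\Theta(\xi^2\sC/n^7))$. Above it, the excess risk is
$\xi^{12/7}\sC^{-1/7}$ up to logarithms.
\end{quote}
The argument in \cite{yang}, the only one we know of, is long. It uses a
sixteen-part perturbation lemma, a count of changing ReLU activations, a kernel
approximation theorem, an entropy bound for empirical risk minimization and an
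oracle complexity bound. This leads to our question:
\begin{center}
\emph{In what generality is the two-stage law true, and how simply can it be proved?}
\end{center}
We do not prove the theorem as printed. We disprove it, and prove its four
inequalities under changed hypotheses. No result of \cite{yang} is used. Our
contributions are as follows.
\begin{itemize}
\item We follow the population excess risk itself along the training flow. One
differential inequality traps it between two exponentials, up to $O(\xi^2/n)$.
This replaces the separate convergence, approximation, generalization and oracle
arguments. (See Sections~\ref{sec:dyn} and~\ref{sec:conv}.)
\item Combining this with one Gaussian volume estimate, we prove both stages of
the law for top-block training on finitely supported inputs. The lower bounds hold
with probability $1-\delta$, and the second-stage bounds match up to a constant.
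(See Section~\ref{sub:law}.)
\item The same volume estimate refutes the original theorem, for every input
distribution with infinite support. A second example shows that training all
blocks can fail even with two inputs. (See Section~\ref{sub:fail}.)
\end{itemize}
The complete proof of the corrected law is in
Appendices~\ref{app:dyn}--\ref{app:law}. The counterexamples are proved in
Appendix~\ref{app:fail}.

\section{Related Work}

{\bf Scaling Law.}
The model, the form of the law and the indexing of causal outputs by prefixes are
taken from \cite{yang}. Havrilla and Liao \cite{havrilla} obtain transformer rates
governed by intrinsic dimension. Cao, Gao and Yin \cite{cao} give two-sided bounds
for next-token prediction over a finite vocabulary, in terms of context
probabilities. These two works study constructed estimators or empirical
minimizers, whereas we study the training flow.

\medskip\noindent{\bf Neural Tangent Kernel and Training Dynamics.}
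The tangent kernel is due to \cite{jacot}. The rescaling and first-exit argument
that we use are standard \cite{du,chizat}. We borrow from Nguyen \cite{nguyen} the
idea of bounding the kernel below by its read-out part, which avoids any analysis
of activation patterns. See \cite{wu} for convergence of shallow transformers.
Treating the empirical gradient as a perturbed population gradient is also
standard; see for example \cite{zhang}. Our two-input example uses the conserved
difference of squares from linear networks \cite{saxe}. Related failures of ReLU
training appear in \cite{holzmuller,boursier}.

\medskip\noindent{\bf Statistical Lower Bounds.}
Our volume estimate is a Gaussian case of the small-ball and maximal-leakage
method \cite{evg}; see also \cite[Corollary 3.12]{esposito}. We prove the case we
need. The rate $n^{-2/3}$ for Lipschitz regression and its proof by disjoint bumps
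are classical \cite{stone}, and Lai et al.\ \cite{lai} study minimax rates for
wide networks on the line. What we add is the check that this classical obstruction
lies within the hypotheses of \cite{yang}.

\section{Preliminary}

Section~\ref{sub:not} fixes notation. Section~\ref{sub:setup} describes the model
and the statement under study.

\subsection{Basic Notations}\label{sub:not}

We write $|\cdot|$ for the Euclidean or Frobenius norm. We fix the length $L$, the
dimension $d$, the depth $N$, the input law $P$, the noise law and its level
$\xi>0$, a batch fraction $\beta\in(0,1]$, and $\delta\in(0,0.1)$. Positive
constants $c,K$ may change from line to line and depend only on
$P,L,d,\beta,\delta$. The meaning of ``large $n$'' may depend on all fixed data.
All estimates are uniform in the target and the batch schedule.

\subsection{Setups}\label{sub:setup}

{\bf Data Distribution.}
We observe $n$ independent copies of $(X,Y)$, where $X\sim P$ lies in
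$\R^{L\times d}$, has rows of norm $\Theta(1)$, and $Y=F^*(X)+\Xi$. A
\emph{target} $F^*$ is measurable, has entries in $[-1,1]$, and is causal: its
$\ell$-th row depends only on the first $\ell$ rows of $X$. The noise is centered
and independent of $X$, with $\sigma^2:=\E|\Xi|^2\le Ld\xi^2$. This includes the
sub-Gaussian noise of \cite{yang}. As there, lower bounds use \emph{Gaussian
noise}, with independent $\mathcal N(0,\xi^2)$ entries. The excess risk is
\[
\DR(F)=\E|F(X)-F^*(X)|^2 .
\]
A \emph{learner} is any measurable, possibly randomized, rule that maps the sample
to a function.

\medskip\noindent{\bf Model Function.}
Put $\Lambda_{(0)}=X$ and $F(X,\theta)=\varepsilon\Lambda_{(N)}$, where
\[
\Lambda_{(\nu)}=\Lambda_{(\nu-1)}+\frac{\omega}{\sqrt m}\relu\Big(
\mathrm{Softmax}\Big(\tfrac1{\sqrt m}\Lambda_{(\nu-1)}U_{(\nu)}
\Lambda_{(\nu-1)}^\top\Big)\Lambda_{(\nu-1)}W_{(\nu)}\Big)A_{(\nu)} .
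\]
The softmax is row-wise and causally masked, $U_{(\nu)}\in\R^{d\times d}$, and
$W_{(\nu)},A_{(\nu)}^\top\in\R^{d\times m}$. We keep the scalings of \cite{yang},
which for fixed $L,d,N,\delta$ read
\[
\varepsilon=\xi/n,\qquad \omega=\Theta\big((\log m)^{-3/2}\big).
\]

\medskip\noindent{\bf Initialization and Training.}
All initial entries are independent, standard Gaussian in $U,W$ and uniform signs
in $A$. The trained parameters follow the negative gradient of
\[
\frac1{|B(t)|}\sum_{i\in B(t)}|F(X_i,\theta)-Y_i|^2
\]
until time $\sT$, giving a function $F_\sT$. The batch
$B(t)\subseteq\{1,\dots,n\}$ has at least $\beta n$ elements, is measurable in
$t$, and is chosen independently of the data and the initialization. \emph{Full
training} updates every block. \emph{Top-block training} updates
$U_{(N)},W_{(N)},A_{(N)}$. The two coincide when $N=1$.

We allow $\relu'(0)$ to be any number in $[0,1]$, one per neuron and prefix. A
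trajectory is an absolutely continuous curve whose velocity lies almost everywhere
in the convex hull of the resulting negative gradients. Our estimates hold for
every trajectory, and we fix a measurable choice. The chain rule holds almost
everywhere whatever values of $\relu'(0)$ are used, because an absolutely
continuous function has derivative zero almost everywhere on its zero set.

\medskip\noindent{\bf Factors of Scaling Law.}
The model size is $\sM=N(2md+d^2)$ and the compute is $\sC=\sM\sT n$. Let $\cL_0$
be the initial loss on the whole sample. The two stages are separated by the
condition
\begin{equation}\label{eq:cond}
\sC>\frac{n^7\log(nLd/\xi^2)}{\xi^2}.
\end{equation}
Let $n(\sC)$ be the largest integer satisfying \eqref{eq:cond}. With $\mathsf W$
the Lambert function, put
\[
\Psi(\sC)=\xi^{12/7}\Big(\frac{\sC}{\mathsf W(\sC/\xi^{12})}\Big)^{-1/7}.
\]
As $\sC\to\infty$, maximality of $n=n(\sC)$ gives $n^7\log n\sim\xi^2\sC$. Hence
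$7\log n\sim\log\sC\sim\mathsf W(\sC/\xi^{12})$, and
\begin{equation}\label{eq:front}
\xi^2/n(\sC)\sim7^{-1/7}\,\Psi(\sC).
\end{equation}

\begin{claim}[{\cite[Theorems 6.1 and I.7]{yang}}; refuted below]\label{claim}
Use full training. Suppose that in every block the initial $nL\times nL$ tangent
kernel of $W_{(\nu)}$ has least eigenvalue at least $\omega\lambda_*>0$, and that
$m=\Omega(n^3/(\omega\lambda_*)^6)$. Then, with probability $1-\delta$, the
worst-case excess risk obeys the following bounds. If \eqref{eq:cond} fails, it
lies between two expressions of the form $c_1\exp(-c_2\xi^2\sC/n^7)\cL_0$. If
\eqref{eq:cond} holds, it lies between
$\xi^{12/7}\widetilde\Omega(\sC^{-1/7})$ and $O(\Psi(\sC))$.
\end{claim}

In \cite{yang} the risk is written as an infimum over trained models of a supremum
over data distributions (see Appendix B.3 there). Its upper bounds are argued for
the trained network, and its statistical lower bound treats that network as an
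estimator. We therefore read upper bounds as holding for every target, and lower
bounds for some target. Our refutation covers every learner, so an infimum over
initializations and batch schedules does not affect it.\footnote{If the infimum
could instead choose $\theta(0)$ knowing a fixed target, the first-stage lower
bound would fail at $\sT=0$ for the target $F(\cdot,\theta(0))$.}

\section{Learning Dynamics}\label{sec:dyn}

In this section $P$ has finite support and the top block is trained.
Section~\ref{sub:simp} removes the width from the model by rescaling, and
Section~\ref{sub:key} gives the equation of motion.

\subsection{Simplifications}\label{sub:simp}

Let $\cP$ be the set of distinct nonempty prefixes of inputs in the support. Let
$\pi_p>0$ be the probability that $X$ begins with $p$, and put $\Pi=\diag(\pi_p)$.
A causal function is a matrix in $\R^{\cP\times d}$. With $r=F-F^*$, its excess
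risk is
\[
R=\langle r,\Pi r\rangle .
\]
Rescale the top block and the time by
\[
\vartheta=(\bar U,\bar W,\bar A)=(U_{(N)},W_{(N)},A_{(N)})/\sqrt m,
\qquad s=2(\varepsilon\omega)^2t .
\]
Let $O(\bar U)\in\R^{\cP\times d}$ collect the attention outputs of the top block.
By homogeneity of ReLU,
\begin{equation}\label{eq:model}
F=\varepsilon\Lambda_{(N-1)}+\varepsilon\omega\sqrt m\;\Phi\bar A,
\qquad \Phi=\relu\big(O(\bar U)\bar W\big).
\end{equation}
Let $J$ be the Jacobian of $\vartheta\mapsto\Phi\bar A$, with the values of
$\relu'(0)$ used by the trajectory.

\subsection{Key Derivation}\label{sub:key}

Let $\hat\pi_p(s)$ be the fraction of the batch that begins with $p$, and put
$\hat\Pi=\diag(\hat\pi_p)$. For $p$ of length $\ell$, let $z_p(s)$ be the sum of
the noise rows $\Xi_{i,\ell}$ over those samples, divided by the batch size.
Primes denote $\dd/\dd s$.

\begin{lemma}[Learning dynamics]\label{lem:dyn}
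Put $g=\hat\Pi r-z$. Almost everywhere,
\[
\vartheta'=-\frac{J^\top g}{\varepsilon\omega\sqrt m},\qquad r'=-JJ^\top g .
\]
\end{lemma}
\begin{proof}[Proof sketch]
Apply the chain rule to \eqref{eq:model}. Details are in Appendix~\ref{app:dyn}.
\end{proof}

\section{Training Convergence and Generalization}\label{sec:conv}

Section~\ref{sub:ass} bounds the kernel $JJ^\top$. Section~\ref{sub:risk} bounds
the risk along training, and Section~\ref{sub:stat} gives the statistical lower
bound.

\subsection{Assumptions and Kernel Bounds}\label{sub:ass}

\begin{assumption}\label{ass}
The law $P$ has finite support. With $\bar x_p$ the mean of the tokens of $p$, the
functions $w\mapsto\relu(\langle w,\bar x_p\rangle)$, $p\in\cP$, are linearly
independent.
\end{assumption}

Independence holds if the $\bar x_p$ are nonzero and pairwise non-parallel, which
is the analogue of condition (P2) in \cite[Lemma G.1]{yang}. Indeed, at a generic
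point of $\bar x_p^\perp$ only the $p$-th function fails to be differentiable.

\begin{lemma}[Kernel bounds]\label{lem:ker}
Under Assumption~\ref{ass} there are $\lambda,K_0,\rho>0$, depending only on $P$,
such that the following holds with probability tending to one as $m\to\infty$. All
initial hidden states have norm at most $K_0$, and
\[
\lambda|v|^2\le|J^\top v|^2\le K_0|v|^2
\qquad\text{for all $v$, whenever }|\vartheta-\vartheta(0)|\le\rho .
\]
\end{lemma}
\begin{proof}[Proof sketch]
All factors in $J$ are bounded independently of $m$. The $\bar A$-component of
$J^\top v$ is $\Phi^\top v$, and $\Phi$ is Lipschitz in $\vartheta$. The full
proof is in Appendix~\ref{app:dyn}.
\end{proof}

From now on, $a=\lambda\min_p\pi_p$ and $b=3K_0$. Note that $a\le b$.

\subsection{Two-Sided Convergence of the Risk}\label{sub:risk}

\begin{theorem}[Risk along training]\label{thm:risk}
Let Assumption~\ref{ass} hold and train the top block. Suppose that $m\ge n^3$ and
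$S:=2(\varepsilon\omega)^2\sT\le n^{1/3}$. For large $n$ and every target, with
probability at least $1-\delta$,
\begin{equation}\label{eq:risk}
\tfrac12e^{-bS}R(0)-K\sigma^2/n\ \le\ \DR(F_\sT)\ \le\ 2e^{-aS}R(0)+K\sigma^2/n ,
\end{equation}
and the initial values satisfy
\begin{equation}\label{eq:init}
\big|R(0)-\E|F^*(X)|^2\big|\le\tfrac12,\qquad
\tfrac12\big(R(0)+\sigma^2\big)\le\cL_0\le2\big(R(0)+\sigma^2\big).
\end{equation}
\end{theorem}
\begin{proof}[Proof sketch]
The vector $g$ equals $\Pi r$ up to a sampling error of mean square $O(1/n)$. So
$R'$ lies between $-bR$ and $-aR$ up to that error. The full proof is in
Appendix~\ref{app:conv}.
\end{proof}

\subsection{Statistical Lower Bound}\label{sub:stat}

\begin{lemma}[Cost of $Q$ unknown coefficients]\label{lem:stat}
Let $P$ be arbitrary and the noise Gaussian. Let $\varphi_1,\dots,\varphi_Q$ be
$\R^{L\times d}$-valued functions, nonzero on disjoint sets, with
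$\E|\varphi_j(X)|^2=1$. For every learner $\hat F$ there are coefficients
$|u_j|\le\xi/\sqrt n$ such that, for $F^*=\sum_ju_j\varphi_j$,
\[
\Pr\Big[\DR(\hat F)\ge\frac{\delta^2}{16}\cdot\frac{Q\xi^2}{n}\Big]\ge1-\delta .
\]
\end{lemma}
\begin{proof}[Proof sketch]
Draw $u$ uniformly from the cube. Success requires $u$ to lie in a ball of small
volume determined by the data. The full proof is in Appendix~\ref{app:conv}.
\end{proof}

\section{Scaling Law}

Section~\ref{sub:law} states the corrected law. Section~\ref{sub:fail} shows why a
correction is needed.

\subsection{Corrected Two-Stage Scaling Law}\label{sub:law}

\begin{theorem}[Two-stage scaling law]\label{thm:main}
Let Assumption~\ref{ass} hold, let the depth be arbitrary, and train the top
block. Choose the width so that
\begin{equation}\label{eq:width}
a\omega^2n^4\le\sM\le2a\omega^2n^4 .
\end{equation}
Each inequality below holds with probability at least $1-\delta$. The upper bounds
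hold for every target. The lower bounds hold for some target under Gaussian noise.
\begin{itemize}
\item \emph{Stage I (compute-starved).} If $n$ is large and \eqref{eq:cond} fails,
then
\[
\frac{c}{1+\xi^2}\,e^{-K\xi^2\sC/n^7}\cL_0\ \le\ \DR(F_\sT)\ \le\
Ke^{-\xi^2\sC/(2n^7)}\cL_0 .
\]
\item \emph{Stage II (data-limited).} If $\sC$ is large and $n=n(\sC)$, then
\[
c\,\Psi(\sC)\ \le\ \DR(F_\sT)\ \le\ K\,\Psi(\sC).
\]
This lower bound also holds for every learner and every $n$ satisfying
\eqref{eq:cond}.
\end{itemize}
\end{theorem}
\begin{proof}[Proof sketch]
By \eqref{eq:width}, $aS$ is within a factor of two of $\xi^2\sC/n^7$. Substitute
this into Theorem~\ref{thm:risk}, and use Lemma~\ref{lem:stat} with $Q=1$. The
full proof is in Appendix~\ref{app:law}.
\end{proof}

\noindent{\bf Discussion.}
Theorem~\ref{thm:main} differs from Claim~\ref{claim} in the following ways.
\begin{enumerate}
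\item The inputs have finite support, and non-degeneracy is required of the
distinct prefixes instead of the $nL$ sampled ones. Finite support is necessary by
Theorem~\ref{thm:false}(i).
\item For $N\ge2$ only the top block is trained. Proposition~\ref{prop:deep} shows
that the theorem is false for full training.
\item The second-stage upper bound takes $n=n(\sC)$. The proof in \cite{yang} also
makes this choice, although the statement omits it. With $n$ fixed,
Lemma~\ref{lem:stat} keeps the risk away from zero as $\sC\to\infty$.
\item The width is specified. Claim~\ref{claim} bounds it only from below, which
lets $\sT$ tend to zero at fixed $\sC$. The proof in \cite{yang} takes
$\sM=\Theta(n^3)$, while its Lemma G.5 asks for $m=\Omega(n^4)$. Our choice is
$n^4$ up to logarithms. At $m=n^3$, Theorem~\ref{thm:risk} reaches $O(\xi^2/n)$
already at $\sC=\widetilde O(n^6)$, so the exponent $1/7$ reflects the choice of
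width.
\item We require causal targets, since the model can approximate no others. Our
constants depend on $P$, and $n$ must be large.
\end{enumerate}

\subsection{Failures of the Original Scaling Law}\label{sub:fail}

A repeated input gives two equal rows in the kernel of Claim~\ref{claim}. So its
hypothesis can hold for arbitrarily large $n$ only if $P$ has infinite support.
Part (i) below shows that its conclusion fails for every such $P$.

The proofs in \cite{yang} also invoke a realizability condition that is absent
from the statement. Part (ii) shows that the claim still fails for targets that
are themselves transformers and have bounded norm in the reproducing kernel
Hilbert space (RKHS) of the limiting kernel
\[
\cK(x,x')=\langle x,x'\rangle\Pr_{w\sim\mathcal N(0,I)}
\big[\langle w,x\rangle>0,\ \langle w,x'\rangle>0\big].
\]

\begin{theorem}[Claim~\ref{claim} is false]\label{thm:false}
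Let the noise be Gaussian. Consider any learner whose sample size satisfies
\eqref{eq:cond}.
\begin{enumerate}
\item[(i)] Let $P$ have infinite support and let $H>0$ be arbitrary. For large
$\sC$, some target gives $\DR\ge H\,\Psi(\sC)$ with probability at least
$1-\delta$.
\item[(ii)] Let $L=1$, $d=2$ and $X=(1,Z)$, with $Z$ uniform on $[0,1]$. For large
$\sC$, some target gives
\[
\DR\ge c\,\xi^{8/7}\sC^{-2/21}
\]
with probability at least $1-\delta$. This target has norm at most $4\pi$ in the
RKHS of $\cK$, and is computed by the model with $O(n(\sC)^{1/3})$ neurons. For
this $P$ and every $n$ and $N$, the hypotheses of Claim~\ref{claim} hold with
probability tending to one as $m\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
Apply Lemma~\ref{lem:stat} to a large fixed number of indicators for (i), and to
about $n^{1/3}$ tent functions for (ii). The full proof is in
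Appendix~\ref{app:fail}.
\end{proof}

Since $2/21<1/7$, no logarithmic factor rescues the claim. The bound does not
involve $\sM$ or $\sT$, so it persists even if width and training time are free.

\medskip\noindent{\bf Where the Original Argument Fails.}
The proof of \cite[Lemma I.5, Part 2]{yang} bounds a covering number by
$O(1)^{\sM}$ and then takes its logarithm to be $O(1)$. That step gives only
$O(\sM)$, and the rate $\xi^2/n$ depends on it. Also, Part 1 of that lemma bounds
the outputs by $O(\varepsilon)$, which is incompatible with fitting a target of
constant size. The hidden states must grow to order $1/\varepsilon$, and under
full training this can go wrong.

\begin{proposition}[Full training can get stuck]\label{prop:deep}
Let $L=d=1$, $N=2$, $\Pr[X=1]=1/4$, $\Pr[X=-1]=3/4$ and $F^*(X)=-X$. Then
Assumption~\ref{ass} holds. Use the width \eqref{eq:width}, full batches and full
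training. With probability at least $1/4-o(1)$, we have $\DR(F_t)\ge1/4$ for all
$t\le m/n$.
\end{proposition}
\begin{proof}[Proof sketch]
The second block becomes a nonnegative function before the first block can change
the sign of the input $1$, and it stays nonnegative. The full proof is in
Appendix~\ref{app:fail}.
\end{proof}

The training times in Theorem~\ref{thm:main} are $\widetilde O(n^2)$, so they lie
within this range.

\section{Conclusion}

The two-stage law of \cite{yang} is false for arbitrary data distributions. For
top-block training on non-degenerate, finitely supported inputs, its threshold and
both pairs of bounds follow from one differential inequality and one volume
estimate. We have not shown that the non-degeneracy in Assumption~\ref{ass} is
necessary. It is a real restriction, since it excludes two prefixes that are
permutations of each other.

\newpage
\appendix
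\begin{center}{\LARGE\bf Appendix}\end{center}

\section{Learning Dynamics and Kernel Bounds}\label{app:dyn}

\begin{proof}[Proof of Lemma~\ref{lem:dyn}]
In a direction $(U_1,W_1,A_1)$, the Jacobian is
\begin{equation}\label{eq:jac}
J(U_1,W_1,A_1)=\Big(D\odot\big(\dd O[U_1]\,\bar W+OW_1\big)\Big)\bar A+\Phi A_1 .
\end{equation}
Here $\odot$ is the entrywise product, and $D$ is the matrix of ReLU derivatives,
with entries in $[0,1]$. This formula is affine in $D$, so taking convex hulls
adds no new gradients.

The gradient of the batch loss with respect to $F$ is $2g$. By \eqref{eq:model},
the Jacobian of $F$ with respect to the unscaled parameters $\sqrt m\,\vartheta$
is $\varepsilon\omega J$. Hence
\[
\sqrt m\,\frac{\dd\vartheta}{\dd t}=-2\varepsilon\omega J^\top g,\qquad
\frac{\dd F}{\dd t}=-2(\varepsilon\omega)^2JJ^\top g .
\]
Divide by $\dd s/\dd t=2(\varepsilon\omega)^2$.
\end{proof}

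\begin{proof}[Proof of Lemma~\ref{lem:ker}]
{\bf Initialization.}
Limits here are in probability as $m\to\infty$. The attention output $o$ of a
block is a convex combination of its input rows. Given $o$, the vector that the
block adds has mean square $\omega^2d|o|^2/2$, because the entries of $A$ are
independent signs. Since $\omega\to0$, induction on $\nu$ gives
\begin{equation}\label{eq:id}
\Lambda_{(\nu)}\to X\qquad\text{for every fixed input $X$ and every }\nu\le N .
\end{equation}
Also $\bar U(0)\to0$, $|\bar W(0)|^2\to d$ and $|\bar A(0)|^2=d$. Thus the
attention becomes uniform, and row $p$ of $O(\bar U(0))$ tends to $\bar x_p$.
Since ReLU is $1$-Lipschitz, replacing these rows by $\bar x_p$ changes $\Phi(0)$
by a matrix whose norm tends to zero. The law of large numbers then gives
\[
\Phi(0)\Phi(0)^\top\to\Gamma,\qquad
\Gamma_{pq}=\E_{w\sim\mathcal N(0,I)}
\relu(\langle w,\bar x_p\rangle)\relu(\langle w,\bar x_q\rangle).
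\]
By Assumption~\ref{ass}, $\Gamma$ is positive definite. Call its least eigenvalue
$9\lambda$. With probability tending to one, the hidden states and $\vartheta(0)$
are bounded by a constant, and $|\Phi(0)^\top v|\ge2\sqrt\lambda\,|v|$ for all
$v$.

{\bf Near initialization.}
Work on this event, and let $|\vartheta-\vartheta(0)|\le1$. The matrix $O$ is a
smooth function of $\bar U$ and the hidden states, and this function does not
involve $m$. So $O$ and $\dd O$ are bounded by a constant. By \eqref{eq:jac} and
submultiplicativity of the Frobenius norm, so is the operator norm of $J$. For the
same reason $\Phi$ is $K$-Lipschitz in $\vartheta$. Put
$\rho=\min\{1,\sqrt\lambda/K\}$. The $\bar A$-component of $J^\top v$ is
$\Phi^\top v$, so within distance $\rho$ of $\vartheta(0)$,
\[
|J^\top v|\ge|\Phi^\top v|\ge(2\sqrt\lambda-K\rho)|v|\ge\sqrt\lambda\,|v|.\qedhere
\]
\end{proof}

\section{Convergence and Statistical Lower Bound}\label{app:conv}

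\begin{proof}[Proof of Theorem~\ref{thm:risk}]
{\bf Step 1: Sampling errors.}
Condition on the batch schedule, and put
\[
\eta(s)=\sum_p(\hat\pi_p(s)-\pi_p)^2,\qquad
I(s)=\int_0^se^{-a(s-y)}|z(y)|^2\,\dd y .
\]
At each time, $\hat\pi-\pi$ and $z$ are averages of at least $\beta n$ independent
centered terms. Hence $\E\eta(s)\le L/(\beta n)$ and
$\E|z(s)|^2\le\sigma^2/(\beta n)$. Since $S\le n^{1/3}$, Fubini's theorem and
Markov's inequality show that, with probability at least $1-\delta/2-o(1)$,
\begin{equation}\label{eq:good}
\int_0^S\eta\le n^{-1/2},\qquad \int_0^S|z|^2\le1,\qquad
I(S)\le\frac{2\sigma^2}{a\beta\delta n}.
\end{equation}

Next, \eqref{eq:init} holds with probability $1-o(1)$. Its first part holds
because the initial outputs are $O(\varepsilon)$ by Lemma~\ref{lem:ker}. For the
second part, compute $\hat\Pi$ and $z$ on the whole sample and expand
\[
\cL_0=\langle r(0),\hat\Pi r(0)\rangle-2\langle r(0),z\rangle
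+\frac1n\sum_i|\Xi_i|^2 .
\]
In probability, the three terms are $(1+o(1))R(0)$, $o(1)\,\sigma\sqrt{R(0)}$ and
$(1+o(1))\sigma^2$.

We now work on the event where \eqref{eq:init}, \eqref{eq:good} and the conclusion
of Lemma~\ref{lem:ker} all hold. For large $n$ it has probability at least
$1-\delta$.

{\bf Step 2: The differential inequality.}
Let $\tau$ be the first time in $[0,S]$ at which $|\vartheta-\vartheta(0)|=\rho$,
or $S$ if there is none. Write $g=\Pi r+h$, where $h=(\hat\Pi-\Pi)r-z$. Then
$|h|^2\le K\eta R+2|z|^2$. By Lemma~\ref{lem:dyn},
\[
R'=-2|J^\top\Pi r|^2-2\langle J^\top\Pi r,J^\top h\rangle .
\]
The last term has absolute value at most $|J^\top\Pi r|^2+|J^\top h|^2$. On
$[0,\tau]$, Lemma~\ref{lem:ker} gives $aR\le|J^\top\Pi r|^2\le K_0R$ and
$|J^\top h|^2\le K_0|h|^2$. Therefore
\[
-(b+K\eta)R-K|z|^2\ \le\ R'\ \le\ -(a-K\eta)R+K|z|^2 .
\]
For large $n$ we have $\exp(K\int_0^S\eta)\le2$. Integrating both inequalities,
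and using $b\ge a$, gives
\begin{equation}\label{eq:gron}
\tfrac12e^{-bs}R(0)-KI(s)\le R(s)\le2e^{-as}R(0)+KI(s)\qquad(s\le\tau).
\end{equation}

{\bf Step 3: The trajectory stays in the ball.}
By \eqref{eq:init}, \eqref{eq:good} and \eqref{eq:gron}, $R\le K$ on $[0,\tau]$.
Thus $|g|\le|r|+|z|\le K+|z|^2$ there, and Lemma~\ref{lem:dyn} gives
\[
|\vartheta(\tau)-\vartheta(0)|\le\frac{K(S+1)}{\varepsilon\omega\sqrt m}.
\]
The numerator is $O(n^{1/3})$. Since $m\ge n^3$, the denominator is
$\Omega(n^{1/2}(\log n)^{-3/2})$. So the right side is less than $\rho$ for large
$n$, and $\tau=S$. Now \eqref{eq:gron} and \eqref{eq:good} give \eqref{eq:risk}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stat}]
Put $h=\xi/\sqrt n$ and draw $u$ uniformly from $[-h,h]^Q$. Let $\hat u_j$ be the
inner product of $\hat F$ with $\varphi_j$ in $L^2(P)$. (If $\hat F\notin L^2(P)$,
its risk is infinite, and we put $\hat u=0$.) By Bessel's inequality, the event
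$\mathcal E=\{\DR(\hat F)<\delta^2Qh^2/16\}$ forces $u$ into the ball of radius
$\delta h\sqrt Q/4$ about $\hat u$.

The ball of radius $\sqrt Q$ about the origin has volume at most $(2\pi e)^{Q/2}$,
because the standard Gaussian density is at least $(2\pi e)^{-Q/2}$ on it. So our
ball has volume at most $(\gamma\cdot2h)^Q$, where $\gamma=\delta\sqrt{2\pi e}/8$.

Condition on the inputs and on the learner's randomness. The label vector $y$ has
density $f_u$, Gaussian with mean $\sum_ju_jv_j$ and covariance $\xi^2I$. The
vectors $v_j=(\varphi_j(X_i))_{i\le n}$ are orthogonal, because the $\varphi_j$
are nonzero on disjoint sets. Integrating first in $u$, the conditional
probability of $\mathcal E$ is at most
\[
\gamma^Q\int\max_{u\in[-h,h]^Q}f_u(y)\,\dd y
=\prod_{j=1}^Q\gamma\Big(1+\frac{2h|v_j|}{\xi\sqrt{2\pi}}\Big).
\]
For the equality, the integral factors over orthogonal directions. Along $v_j$ the
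maximum consists of two half-Gaussians joined by a plateau of length $2h|v_j|$ and
height $1/(\xi\sqrt{2\pi})$. The other directions contribute $1$.

A probability is at most its own $Q$-th root. By the inequality of arithmetic and
geometric means, the conditional probability is therefore at most the average of
the $Q$ factors. Since $\E|v_j|\le\sqrt n$,
\[
\Pr[\mathcal E]\le\gamma\big(1+\sqrt{2/\pi}\big)<\delta .
\]
This is an average over $u$, so some $u$ satisfies the same bound.
\end{proof}

\section{Scaling Law}\label{app:law}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $x=\xi^2\sC/n^7$. Then $S=2\omega^2n^4x/\sM$, so \eqref{eq:width} gives
\[
x\le aS\le2x .
\]
In Stage I, and in Stage II with $n=n(\sC)$, we have $x=O(\log n)$. Also
$m\ge n^3$ for large $n$. So Theorem~\ref{thm:risk} applies. We use it and
Lemma~\ref{lem:stat} with $\delta/2$ in place of $\delta$. In the lemma we take
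$Q=1$, with $\varphi_1$ a constant matrix having one entry $1$ and the others $0$.
The resulting function is a target once $n\ge\xi^2$.

{\bf Stage I, upper bound.}
Here $x\le\log(nLd/\xi^2)$, so $1/n\le e^{-x/2}$ for large $n$. By \eqref{eq:risk}
and \eqref{eq:init},
\[
\DR(F_\sT)\le Ke^{-x/2}\big(R(0)+\sigma^2\big)\le2Ke^{-x/2}\cL_0 .
\]

{\bf Stage I, lower bound.}
Suppose first that $e^{-bS}\ge n^{-1/2}$. Take the target with all entries $1$.
Then $R(0)\ge1/2$, and \eqref{eq:risk} gives $\DR(F_\sT)\ge e^{-bS}/8$ for large
$n$. Otherwise, Lemma~\ref{lem:stat} gives a target with
\[
\DR(F_\sT)\ge c\,\xi^2/n\ge n^{-3/2}\ge e^{-3bS}.
\]
In both cases $\DR(F_\sT)\ge e^{-6bx/a}/8$. Finally, $\cL_0\le3Ld(1+\xi^2)$ by
\eqref{eq:init}.

{\bf Stage II, upper bound.}
By \eqref{eq:cond}, $e^{-aS}\le e^{-x}\le\xi^2/(nLd)$. So \eqref{eq:risk} gives
$\DR(F_\sT)\le K\xi^2/n(\sC)$. Apply \eqref{eq:front}.

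{\bf Stage II, lower bound.}
A learner with $n\le n(\sC)$ samples is a learner with $n(\sC)$ samples that
ignores some of them. Lemma~\ref{lem:stat} gives a target with
$\DR\ge c\,\xi^2/n(\sC)$. Apply \eqref{eq:front}.
\end{proof}

\section{Counterexamples}\label{app:fail}

\begin{proof}[Proof of Theorem~\ref{thm:false}]
As in the last proof, we may take $n=n(\sC)$ for the lower bounds.

{\bf Part (i).}
Fix $Q$, and choose disjoint sets $E_1,\dots,E_Q$ of positive probability. Let
$\varphi_j$ have entry $(L,1)$ equal to $\one_{E_j}/\sqrt{P(E_j)}$ and all other
entries zero. The function given by Lemma~\ref{lem:stat} is causal, since only its
last row is nonzero. Its entries lie in $[-1,1]$ for large $n$. By
\eqref{eq:front}, the risk is at least $cQ\,\Psi(\sC)$. Take $Q\ge H/c$.

{\bf Part (ii): The risk.}
Let $Q=\lfloor(n/(12\xi^2))^{1/3}\rfloor$. Let $\psi_j$ be the tent with slopes
$\pm1$ supported on $[(j-1)/Q,\,j/Q]$. Then $\int\psi_j^2=1/(12Q^3)$, so
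Lemma~\ref{lem:stat} applies to $\varphi_j=\sqrt{12Q^3}\,\psi_j(z)e_1$. It gives
$F^*=f(z)e_1$, where $f$ is piecewise linear, $f(0)=0$, and
$|f'|\le\sqrt{12Q^3}\,\xi/\sqrt n\le1$. In particular $|f|\le1$. For large $\sC$
we have $n\le(\xi^2\sC)^{1/7}$, so the risk is at least
\[
cQ\xi^2/n\ \ge\ c(\xi^2/n)^{2/3}\ \ge\ c\,\xi^{8/7}\sC^{-2/21}.
\]

{\bf Part (ii): Realizability.}
The function $f$ is a linear combination of $\relu(z-j/(2Q))$ for $0\le j<2Q$.
Each of these is one neuron applied to $X=(1,z)$. Two more neurons cancel the skip
connection, since both coordinates of $X$ are nonnegative. Setting all other
read-out weights to zero realizes $F^*$ at any depth.

For $w\sim\mathcal N(0,I_2)$, put $\tau=-w_1/w_2$. Given $w_2>0$, the variable
$\tau$ is standard Cauchy, and $\langle w,X\rangle>0$ means $z>\tau$. Define
\[
v(w)=2\pi(1+\tau^2)f'(\tau)\,\one\{w_2>0,\ 0\le\tau\le1\}\,e_1 .
\]
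Then
$\E\big[\langle v(w),X\rangle\one\{\langle w,X\rangle>0\}\big]=\int_0^zf'=f(z)$.
Since $X\one\{\langle w,X\rangle>0\}$ is a feature map for $\cK$, the RKHS norm of
$f$ is at most $\sup|v|\le4\pi$.

{\bf Part (ii): The hypotheses of Claim~\ref{claim}.}
Fix $n$. Almost surely the $Z_i$ are distinct, and then $(\cK(X_i,X_j))_{ij}$ is
positive definite. Indeed, the first coordinate of the feature map shows that a
null vector $(c_i)$ satisfies $\sum_ic_i\one\{Z_i>\tau\}=0$ for almost every
$\tau$. This forces all $c_i=0$.

For $L=1$, the kernel of block $\nu$ in \cite[Assumption 5.1]{yang} has entries
\[
\frac{\omega^2}{m}\sum_{k=1}^m\langle o_i,o_j\rangle\,
\one\{\langle w_k,o_i\rangle>0,\ \langle w_k,o_j\rangle>0\}.
\]
Here the $o_i$ are the inputs to that block, and the columns $w_k$ of
$W_{(\nu)}(0)$ are independent of them. By \eqref{eq:id}, Chebyshev's inequality
and continuity of $\cK$, this matrix divided by $\omega^2$ tends in probability to
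$(\cK(X_i,X_j))_{ij}$. So $\lambda_*/\omega$ has a positive limit, and the width
condition asks only that $m$ exceed a multiple of a power of $\log m$. This holds
for large $m$. The same is true of the stronger condition in
\cite[Lemma G.5]{yang}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:deep}]
The functions $\relu(w)$ and $\relu(-w)$ are independent, so Assumption~\ref{ass}
holds. We discard events of probability $o(1)$ without comment. Dots denote
$\dd/\dd t$.

{\bf Step 1: Four slopes.}
Each block is linear on each half-line, with slopes
\[
1+\frac\omega{\sqrt m}\sum_{j:\ \pm W_j>0}A_jW_j .
\]
Call them $u_\pm$ for the first block and $v_\pm$ for the second. By the chain
rule, each slope $q$ satisfies
\[
\dot q=-k_q\,\frac{\partial\cL}{\partial q},\qquad
k_q=\frac{\omega^2}m\sum_j(A_j^2+W_j^2),
\]
where $\cL$ is the training loss and the sum runs over the neurons that currently
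contribute to $q$. For $q=u_\pm$ we use this only when $q\ne0$.

Since $\dot\cL=-|\dot\theta|^2$, the Cauchy--Schwarz inequality gives
$|\theta(t)-\theta(0)|^2\le t\cL_0=O(m/n)$. A weight $W_j$ can reach zero only if
$|W_j(0)|\le n^{-1/3}$ or it has moved by at least $n^{-1/3}$. At any given time,
each case covers $O(mn^{-1/3})$ neurons. Hence $\frac1m\sum A_j^2$ in the formula
for $k_q$ is $\frac12+O(n^{-1/3})$. So is $\frac1m\sum W_j^2$, because ReLU is
Lipschitz. Thus
\[
k_q=\omega^2\big(1+O(n^{-1/3})\big)\qquad\text{uniformly for }t\le m/n .
\]

Let $\hat\pi_\pm$ and $\bar y_\pm=\mp1+o(1)$ be the frequencies and mean labels of
the inputs $\pm1$. Put $g_\pm=\pm2\varepsilon\hat\pi_\pm(F(\pm1)-\bar y_\pm)$.
While $u_+,u_->0$, we have $F(\pm1)=\pm\varepsilon u_\pm v_\pm$ and
\begin{equation}\label{eq:slopes}
\dot u_\pm=-k_{u_\pm}g_\pm v_\pm,\qquad \dot v_\pm=-k_{v_\pm}g_\pm u_\pm,\qquad
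\frac{\dd}{\dd t}v_\pm^2=\big(1+O(n^{-1/3})\big)\frac{\dd}{\dd t}u_\pm^2 .
\end{equation}

All four slopes start at $1+o(1)$. By the central limit theorem, the initial
values of $(v_+-u_+)/\omega$ and $(u_--v_-)/\omega$ tend to independent standard
Gaussians. So, with probability $1/4-o(1)$, both
\[
D_+=v_+^2-u_+^2\qquad\text{and}\qquad D_-=u_-^2-v_-^2
\]
start in $[2\omega^{1.1},\ \omega^{0.9}/2]$. We work on this event.

{\bf Step 2: While all four slopes are positive.}
Here $F(1)>0>F(-1)$, so $g_\pm>0$ and all slopes decrease. The outputs are then
$O(\varepsilon)$, which gives $g_+=(\frac12+o(1))\varepsilon$ and
$g_-=(\frac32+o(1))\varepsilon$. By \eqref{eq:slopes} and monotonicity, $D_\pm$
change by $O(n^{-1/3})$, so they remain in $[\omega^{1.1},\omega^{0.9}]$. In
particular $v_+,u_-\ge\omega^{0.55}$.

The ratio $(u_-+v_-)/(u_++v_+)^2$ starts below $1$, and its logarithmic derivative
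is $(-\frac12+o(1))\varepsilon\omega^2<0$. If $u_+$ reached zero, we would get
\[
\omega^{0.55}\le u_-\le v_+^2=D_+\le\omega^{0.9},
\]
which is false. So this phase can end only at a time $t_1$ when $v_-=0$ and the
other three slopes are positive.

{\bf Step 3: After $t_1$.}
By \eqref{eq:slopes}, $v_-$ becomes negative immediately after $t_1$. Consider the
maximal interval after $t_1$ on which $v_-<0$, $u_->0$ and $v_+>0$. There the
second block is a nonnegative function, so $F(1)\ge0$ and $g_+>0$.

When $u_+>0$ we have $\dot u_+<0$. When $u_+<0$ we would have
$\dot u_+=-k_{u_+}g_+v_->0$. So $u_+$ stays nonnegative and nonincreasing. It
follows that the equations for $u_-$, $v_-$ and $v_+$ in \eqref{eq:slopes} remain
valid. So does the relation between $v_+^2$ and $u_+^2$, since both of its sides
vanish when $u_+=0$. Hence $v_+^2\ge D_+\ge\omega^{1.1}$ throughout. Moreover,
\[
\frac{\dd}{\dd t}(u_-v_-)=-g_-\big(k_{u_-}v_-^2+k_{v_-}u_-^2\big)<0
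\qquad\text{whenever }|u_-v_-|\le1 .
\]
So the negative product $u_-v_-$ cannot return to zero, and the interval extends
to time $m/n$.

In both phases $F(1)\ge0$, while $F^*(1)=-1$. Therefore
$\DR(F_t)\ge\Pr[X=1]=1/4$.
\end{proof}

\end{document}
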